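# The Sharp Accelerated Rate for Poisson Deconvolution with a Denoising Oracle, and a Fast Total Variation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast a blurred image can be restored from Poisson data with total photon count $N$. Suppose that the point spread function has $s\ge2$ nonzero entries. For any convex regularizer that gives the objective bounded level sets, we construct an algorithm with objective error $O(sN/k^2)$ after a logarithmic start-up phase and $k$ further iterations. Each iteration solves exactly one denoising problem with a separable convex data term. The constant does not depend on the image size, the dynamic range or the background. For every such blur and every $k\ge s$, the rate is optimal up to an absolute factor, in the worst case over grids, data and regularizers, among all randomized algorithms that access the regularizer only by denoising. For isotropic total variation with weight $\lambda$, we also give a quadratic penalty algorithm whose steps are all explicit. For any nonnegative blur matrix with unit column sums, it reaches error $\varepsilon$ in $O(\sqrt{N/\varepsilon}+\lambda N/\varepsilon)$ iterations, up to a squared logarithm.

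**Keywords** Poisson noise · Acceleration · Total variation · Kullback-Leibler divergence · Lower complexity bound

**Mathematics Subject Classification** 65K10 · 68U10 · 90C25 · 90C60

## 1 Introduction

Images in astronomy, microscopy and emission tomography are formed by counting photons. The usual model is
$$g=\mathrm{Poisson}(Af+c\mathbf e),$$
where $f\in\mathbb R^n_+$ is the unknown image, $A\in\mathbb R_+^{n\times n}$ is the blur matrix, $c\ge0$ is the background and $\mathbf e$ is the all-ones vector. Put $u(f):=Af+c\mathbf e$ and $N:=\mathbf e^Tg>0$. Penalized maximum likelihood leads to
$$\min_f\ F(f):=\Phi(f)+R(f),\qquad \Phi(f):=-\sum_i g_i\log u_i(f).\tag{1.1}$$
The convex function $R$ collects the regularizer, the constraints and the linear part of the Kullback-Leibler divergence. The best known case is the total variation (TV) model. When the columns of $A$ sum to one, it reads
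$$\min_{f\ge0}\ F(f)=\mathbf e^Tf+\Phi(f)+\lambda\sum_{i=1}^n\|D_if\|,\tag{1.2}$$
where $\lambda\ge0$ and $D_if\in\mathbb R^2$ is the periodic forward difference at pixel $i$.

Many splitting algorithms have been designed for (1.2), including PIDAL [14], PIDSplit+ [20] and primal-dual methods [23]. Zhang, Ng and Bai [26] replaced (1.2) by a quadratic penalty model and minimized it alternately, using shrinkage and fast Fourier transforms (FFTs). Their experiments show large savings in time. Their analysis concerns fixed penalty parameters and gives no rate. This raises two questions. How fast can (1.1) be solved when exact linear algebra with the blur is free? Can a penalty scheme of this kind be made provably fast for (1.2) itself?

For Gaussian noise, FISTA [5] converges at the rate $1/k^2$ with any convex regularizer. The obstacle in (1.1) is that the curvature $g_i/u_i^2$ is unbounded in dark regions. Accelerated variable metric methods [6] therefore have constants that depend on the intensities and the background. Bregman methods [4] and regularized multiplicative updates [17] have $1/k$ guarantees. Hanzely, Richtárik and Xiao [16] observed the rate $1/k^2$ on Poisson problems, but could certify it only a posteriori; see [19, 25] for later adaptive schemes. Relative smoothness alone does not permit acceleration [12], even for the entropy [1]. To our knowledge, no $1/k^2$ bound for (1.1) is known that is uniform in the data and the regularizer.

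In this paper we prove the following results. A *denoising call* means the exact minimization of $R$ plus a separable convex function.

1. Suppose that each row of $A$ has at most $s$ nonzero entries and that $F$ has bounded level sets. After a logarithmic start-up phase, $k$ denoising calls give error $O(sN/k^2)$ with an absolute constant (Theorem 4.1).
2. For every periodic blur with exactly $s\ge2$ nonzero entries, every algorithm that sees $R$ only through $k$ denoising calls has worst-case error $\Omega(N\min\{s,k\}/k^2)$ on large grids (Theorem 5.1). The algorithm may be randomized and may do unlimited computation with $A$ and $g$. Hence $sN/k^2$ is the exact order for $k\ge s$.
3. For (1.2), penalty parameters that vary from pixel to pixel remove both the denoiser and the dependence on $s$. Error $\varepsilon$ is reached in $O(\sqrt{N/\varepsilon}+\lambda N/\varepsilon)$ explicit iterations, up to a squared logarithm (Theorem 4.2).

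Several ingredients come from earlier work. Both algorithms use the three-sequence scheme of Auslender and Teboulle [3]. Separable majorants of the likelihood go back to De Pierro [11], iterate-dependent kernels appear in [22], and row sparsity governs step sizes in [13]. The second algorithm uses Nesterov's smoothing [18], and its two-term rate has the form of the Euclidean rate in [9]. Its intensity-dependent weights are related to Sherman's regularizer [21], and its one-sided gradient control to solvers for positive programs [2, 10]. The lower bound hides a chain by randomization, as in [24]. Proximal calls are counted with the other oracle free in [15], for nonconvex problems.

Section 2 fixes the notation. Section 3 states the two algorithms, and Section 4 analyzes them. Section 5 proves the lower bound and compares the results with existing methods. Section 6 concludes.

## 2 Preliminaries

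Products, quotients, maxima and functions of vectors are taken componentwise. Rows with $g_i=0$ do not enter $\Phi$ and are ignored. We assume that $R$ is closed, proper and convex with domain in $\mathbb R^n_+$, that $F$ is finite somewhere, and that $F$ has bounded level sets. Let $f^*$ be a minimizer and $F^*:=F(f^*)$.

For a differentiable convex function $H$, let
$$\mathcal B_H(z,v):=H(z)-H(v)-\langle\nabla H(v),z-v\rangle.$$
With $\psi(t):=t-\log(1+t)$, we have
$$\mathcal B_\Phi(f,y)=\sum_ig_i\,\psi\big(u_i(f)/u_i(y)-1\big).$$
We write $\mathrm{KL}(z,v):=\sum_j\big(z_j\log(z_j/v_j)-z_j+v_j\big)$ for the Bregman distance of the entropy.

**Proposition 2.1** ([8, Lemma 3.2]) *Let $\phi$ be closed, proper and convex, and let $H$ be convex and differentiable on an open set containing $v$ and $\operatorname{dom}\phi$. If $z^+$ minimizes $\phi+\mathcal B_H(\cdot,v)$, then for all $z\in\operatorname{dom}\phi$,*
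$$\phi(z^+)+\mathcal B_H(z^+,v)+\mathcal B_H(z,z^+)\le\phi(z)+\mathcal B_H(z,v).$$

**Definition 2.1** A *denoising call* specifies closed convex functions $\phi_1,\dots,\phi_n$ of one variable. It returns the least-norm minimizer of $R(z)+\sum_j\phi_j(z_j)$ and the value of $R$ there, or reports that there is no minimizer.

**Definition 2.2** A point $f^0$ with $F(f^0)<\infty$ is a *$\Gamma$-start*, where $\Gamma\ge1$, if
$$F(f^0)-F^*+\sum_ig_i\frac{u_i(f^*)}{u_i(f^0)}\le\Gamma N.$$

Whenever we consider (1.2), we assume that $A^T\mathbf e=\mathbf e$ and that both sides of the grid have at least two pixels. Then $F$ is coercive. Differentiating $t\mapsto F(tf^*)$ at $t=1$ gives
$$\mathbf e^Tf^*\le\sum_ig_i\frac{(Af^*)_i}{u_i(f^*)}\le N.\tag{2.1}$$
Thus $u(f^*)\le u(N\mathbf e)$ and $F(N\mathbf e)-F^*\le nN$. In particular, $N\mathbf e$ is an $(n+1)$-start for (1.2).

Let $S_if$ be the sum of the three pixel values that enter $D_if$. Each pixel belongs to three such stencils, and
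$$\|D_if\|\le\sqrt2\,S_i|f|.\tag{2.2}$$
Moreover, if $\|p_i\|\le1$ for all $i$, then every entry of $\sum_iD_i^Tp_i$ has modulus at most $2+\sqrt2\le4$.

## 3 Two Accelerated Algorithms

### 3.1 General Regularizers

Suppose that each row of $A$ has at most $s\ge2$ nonzero entries. Define $h$ on $(-1/s,\infty)$ by
$$h(0)=h'(0)=0,\qquad h''(t)=\frac1{(1/s+t)(1+t)}.$$
For $t\ge0$,
$$h'(t)=\frac s{s-1}\log\frac{1+st}{1+t}\le\min\{\log(1+st),\ \ell\},\qquad \ell:=1+\log s.\tag{3.1}$$
Write $d:=\mathcal B_h$.

> **Algorithm 1** An accelerated denoising algorithm for (1.1).
>
> **Input:** a $\Gamma$-start $f^0$. Set $v^0=0$, $p=\lceil54\ell\rceil$ and $k_0=1+\lceil\frac p3\log(p\Gamma)\rceil$. For $k=0,1,\dots$:
>
> **Step 1.** Set $\theta_k=3/(p+\max\{k-k_0,0\})$ and
> $$y^k=(1-\theta_k)f^k+\theta_kv^k,\qquad b^k=(1-\theta_k)u(f^k)+\theta_kc\mathbf e.$$
>
> **Step 2.** With $V_k(z,v):=\sum_{i,j}g_i\,d\big(\theta_kA_{ij}z_j/b_i^k,\ \theta_kA_{ij}v_j/b_i^k\big)$, compute
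> $$v^{k+1}\in\arg\min_z\big\{R(z)+\langle\nabla\Phi(y^k),z\rangle+\theta_k^{-1}V_k(z,v^k)\big\}.$$
>
> **Step 3.** Set $f^{k+1}=(1-\theta_k)f^k+\theta_kv^{k+1}$.

Step 2 is one denoising call. The vector $b^k>0$ is the part of the predicted intensity that this step cannot remove:
$$u\big((1-\theta_k)f^k+\theta_kz\big)=b^k+\theta_kAz.\tag{3.2}$$

### 3.2 Total Variation

For $\mu\in\mathbb R^n$ with positive entries, consider the quadratic penalty
$$P_\mu(f):=\sum_i\min_{w_i}\Big\{\|w_i\|+\frac1{2\mu_i}\|D_if-w_i\|^2\Big\}.$$
In [26] the coefficient $1/(2\mu_i)$ is the same at every pixel. We make it inversely proportional to a slowly decaying local maximum $X$ of the auxiliary images $v^k$.

> **Algorithm 2** An accelerated quadratic penalty algorithm for (1.2).
>
> **Input:** $\theta\in(0,1)$ with $\theta L\le1/2400$, where $L:=\log(2n/\theta^3)$. Set
> $$\kappa=8\lambda+800\theta L,\quad W=40\kappa,\quad \eta=\theta^2N/n,\quad f^0=v^0=X^0=N\mathbf e.$$
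> For $k=0,1,\dots$:
>
> **Step 1.** Set $y^k=(1-\theta)f^k+\theta v^k$ and $\mu^k_i=\theta S_iX^k$. With $0/0:=0$, compute
> $$w_i^k=\max\{\|D_iy^k\|-\mu_i^k,0\}\,D_iy^k/\|D_iy^k\|.$$
>
> **Step 2.** Compute $q^k=A^T(g/u(y^k))$ and
> $$G^k=\mathbf e-q^k+\lambda\sum_iD_i^T(D_iy^k-w_i^k)/\mu_i^k.$$
>
> **Step 3.** With $\tilde v=v^k\exp(-G^k/W)$ and $\tilde X=\exp(-4\theta)X^k$, set
> $$v^{k+1}=\max\Big\{\eta\mathbf e,\min\big\{\tilde v,\sqrt{\tilde v\tilde X}\big\}\Big\},\qquad X^{k+1}=\max\{\tilde X,v^{k+1}\}.$$
>
> **Step 4.** Set $f^{k+1}=(1-\theta)f^k+\theta v^{k+1}$.

*Remark 3.1* An iteration needs one product with $A$, one with $A^T$ and $O(n)$ further operations. For a periodic blur of any width, the cost is $O(n\log n)$.

Let $F_k(f):=\mathbf e^Tf+\Phi(f)+\lambda P_{\mu^k}(f)$. Then $G^k=\nabla F_k(y^k)$, and $(v^{k+1},X^{k+1})$ solves
$$\min_{\eta\mathbf e\le z\le X}\ \langle G^k,z\rangle+W\big[\mathrm{KL}(z,v^k)+\mathrm{KL}(X,X^k)+4\theta\,\mathbf e^TX\big].\tag{3.3}$$
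Indeed, for fixed $z$ the best $X$ is $\max\{\tilde X,z\}$. The derivative of the remaining function of $z$ is $W[\log(z/\tilde v)+\max\{\log(z/\tilde X),0\}]$, which vanishes at $\min\{\tilde v,\sqrt{\tilde v\tilde X}\}$.

## 4 Convergence Analysis

### 4.1 Analysis of Algorithm 1

We first show that $V_k$ dominates the curvature of $\Phi$.

**Lemma 4.1** *For every $z\ge0$, we have $\mathcal B_\Phi\big((1-\theta_k)f^k+\theta_kz,\ y^k\big)\le V_k(z,v^k)$.*

*Proof* Fix a row $i$ and let $j$ run over its support. Put $t_j=\theta_kA_{ij}z_j/b_i^k$ and $T=\sum_jt_j$. By (3.2), the row contributes $-g_i\log(1+T)$ to $\Phi$, up to a constant. Since
$$\sum_j\frac1{h''(t_j)}=\sum_j(1/s+t_j)(1+t_j)\le(1+T)^2,$$
the Cauchy-Schwarz inequality gives $(\sum_j\delta_j)^2/(1+T)^2\le\sum_jh''(t_j)\delta_j^2$ for every $\delta$. Hence $\sum_jh(t_j)+\log(1+T)$ is convex on the orthant. Its Bregman distance is nonnegative, and summing over the rows proves the lemma. □

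By Lemma 4.1 and the convexity of $R$, the objective of Step 2, multiplied by $\theta_k$, is at least $F((1-\theta_k)f^k+\theta_kz)$ minus a constant. So it has bounded level sets, and Step 2 is well defined.

The distance $V_k$ changes at every iteration. The next lemma, which is the key step, shows that the change is paid for by the gap $\mathcal B_\Phi(f^*,y^k)$ in the convexity inequality.

**Lemma 4.2** *For $k\ge1$,*
$$V_k(f^*,v^k)-\theta_k\mathcal B_\Phi(f^*,y^k)\le(1-\theta_k)V_{k-1}(f^*,v^k)+70N\theta_k^2\log(1+18s\theta_k).$$

*Proof* We prove the inequality for one row $i$, with the factor $g_i$ removed. Write $\theta=\theta_k$, and note that $\theta\le\theta_{k-1}$ and $\theta\le1/(18\ell)\le1/30$. Let
$$a_j=\frac{\theta_{k-1}A_{ij}f_j^*}{b_i^{k-1}},\quad t_j=\frac{\theta_{k-1}A_{ij}v_j^k}{b_i^{k-1}},\quad T=\sum_jt_j,\quad\nu=\frac{\theta_kb_i^{k-1}}{\theta_{k-1}b_i^k}.$$
The terms of $V_{k-1}$ and $V_k$ are $d_j:=d(a_j,t_j)$ and $d_j':=d(\nu a_j,\nu t_j)$, respectively. By (3.2), $b_i^k\ge(1-\theta)b_i^{k-1}(1+T)$. Therefore
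$$1/\nu\ge(1-\theta)(1+T).\tag{4.1}$$

The numbers $d_j$ and $d_j'$ are the integrals of $|a_j-\tau|h''(\tau)$ and $|a_j-\tau|\nu^2h''(\nu\tau)$ over the interval between $a_j$ and $t_j$. By (4.1),
$$\frac{\nu^2h''(\nu\tau)}{h''(\tau)}=\frac{1/s+\tau}{1/(s\nu)+\tau}\cdot\frac{1+\tau}{1/\nu+\tau}\le\frac1{(1-\theta)^2}\cdot\frac{1+\tau}{1+T+\tau}.\tag{4.2}$$
In particular $d_j\ge(1-\theta)^2d_j'$, and so
$$d_j'-(1-\theta)d_j\le3\theta d_j'.\tag{4.3}$$
We treat two groups of indices.

*Case 1: $t_j>a_j$.* On the interval of integration we have $\tau\le T$. If $T\ge4\theta$, the last factor in (4.2) is at most
$$\frac{1+T}{1+2T}\le1-3\theta\le(1-\theta)^3,$$
and hence $d_j'\le(1-\theta)d_j$. If $T<4\theta$, then $\nu T\le5\theta$, and (3.1) gives
$$d_j'\le d(0,\nu t_j)\le\nu t_jh'(\nu t_j)\le\nu t_j\log(1+5s\theta).$$
In either situation, the sum of $d'_j-(1-\theta)d_j$ over these indices is at most $15\theta^2\log(1+5s\theta)$.

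*Case 2: $t_j\le a_j$.* Here $d_j'\le h(\nu a_j)\le\nu a_jh'(\nu a_j)$. Let $\rho=u_i(f^*)/u_i(y^k)$. By (3.2) and (4.1), $u_i(y^k)/b_i^k=1+\nu T\le3$. Thus
$$\sum_j\nu a_j=\theta(Af^*)_i/b_i^k\le3\theta\rho.$$
By (4.3), these indices contribute at most $9\theta^2\rho\,h'(3\theta\rho)$. If $\rho<6$, this is at most $54\theta^2\log(1+18s\theta)$. If $\rho\ge6$, it is at most
$$9\theta^2\rho\ell\le\theta\rho/2\le\theta(\rho-1-\log\rho),$$
and the right side is the contribution of the row to $\theta\mathcal B_\Phi(f^*,y^k)$.

Adding the two cases completes the proof. □

**Theorem 4.1** *Under the assumptions of Section 2, suppose that each row of $A\ge0$ has at most $s\ge2$ nonzero entries. Then Algorithm 1 satisfies, for all $k\ge1$,*
$$F(f^{k_0+k})-F^*\le\frac{1000N}k\log\Big(1+\frac{54s}k\Big)\le\frac{54000\,sN}{k^2}.$$
*For (1.2) with $f^0=N\mathbf e$, one may take $k_0=O(\log s\log n)$.*

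*Proof* Let $\Phi_k$ be the linearization of $\Phi$ at $y^k$. Lemma 4.1 and convexity give
$$F(f^{k+1})\le(1-\theta_k)F(f^k)+\theta_k(\Phi_k+R)(v^{k+1})+V_k(v^{k+1},v^k).$$
Apply Proposition 2.1 with $z=f^*$, and use $\Phi_k(f^*)=\Phi(f^*)-\mathcal B_\Phi(f^*,y^k)$. For $E_{k+1}:=F(f^{k+1})-F^*+V_k(f^*,v^{k+1})$, we obtain
$$E_{k+1}\le(1-\theta_k)(F(f^k)-F^*)+V_k(f^*,v^k)-\theta_k\mathcal B_\Phi(f^*,y^k).$$
Since $h(t)\le\ell t$ and $\ell\theta_0\le1-\theta_0$, we have $V_0(f^*,0)\le\sum_ig_iu_i(f^*)/u_i(f^0)$. Hence $E_1\le\Gamma N$. For $k\ge1$, Lemma 4.2 yields
$$E_{k+1}\le(1-\theta_k)E_k+70N\theta_k^2\log(1+18s\theta_k).\tag{4.4}$$

Put $\Lambda(j):=\log(1+54s/j)$. Then $j\Lambda(j)$ is increasing, and $\Lambda(p)\ge1/2$ because $p\le54s+1$. During the start-up phase $\theta_k=3/p$, so
$$E_{k_0}\le(1-3/p)^{k_0-1}\Gamma N+\frac{210N\Lambda(p)}p\le\frac{212N\Lambda(p)}p.$$
Afterwards $\theta_k=3/j$ with $j=p+k-k_0$. Multiplying (4.4) by $j(j-1)(j-2)$ makes it telescope. With $J=p+k$, we get
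$$(J-1)(J-2)(J-3)E_{k_0+k}\le212Np^2\Lambda(p)+630N\sum_{j=p}^{J-1}j\Lambda(j)\le842NJ^2\Lambda(J).$$
Since $J\ge92$, the coefficient on the left is at least $0.9J^3$. The bound follows because $\Lambda(J)/J\le\Lambda(k)/k$. The last assertion follows from $\Gamma=n+1$ and $s\le n$. □

### 4.2 Analysis of Algorithm 2

Define $b^k=(1-\theta)u(f^k)+\theta c\mathbf e$ as before, so that (3.2) holds, and put
$$\bar q^k:=A^T(g/b^k)\ge q^k.$$
The iterates satisfy $\eta\mathbf e\le v^k\le X^k$. Since $4\lambda\le\kappa/2$, the last remark of Section 2 gives
$$|G_j^k-(1-q_j^k)|\le4\lambda\le\kappa/2.\tag{4.5}$$
Sparsity of $A$ is now replaced by the following invariant.

**Lemma 4.3** *For all $k$ and $j$, we have $\bar q_j^k\le1+2\kappa$.*

*Proof* Fix $j$ and let $Q=1+4\lambda+\kappa$. Call $k$ *active* if $q_j^k>Q$. At an active index, $G_j^k\le-\kappa$ by (4.5). Step 3 then gives
$$v_j^{k+1}\ge v_j^k\exp(1/80-2\theta)\ge v_j^k\exp(1/160).$$
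On the other hand, $u_i(y^k)\ge\theta A_{ij}v_j^k$ implies $q_j^k\le N/(\theta v_j^k)$. So $\eta\le v_j^k<N/\theta$ at an active index. It follows that at most $160L$ consecutive indices are active. The index $0$ is inactive, because $q_j^0\le1$, and we have $\bar q_j^0\le1/(1-\theta)$.

For $k\ge1$, we have $b^k\ge(1-\theta)(b^{k-1}+\theta Av^k)$ and $u(y^k)=b^k+\theta Av^k$. These imply
$$b^k\ge(1-\theta)b^{k-1},\qquad 2b^k\ge(1-\theta)\big(b^{k-1}+u(y^k)\big).$$
By the convexity of $1/t$,
$$\bar q_j^k\le\frac{\bar q_j^{k-1}}{1-\theta},\qquad\bar q_j^k\le\frac{\bar q_j^{k-1}+q_j^k}{2(1-\theta)}.\tag{4.6}$$

Let $M$ be the maximum of $\bar q_j^k$ over a finite initial range of $k$, and let $x=200\theta L\le1/12$. Then $(1-\theta)^{-160L-1}\le1+x$. For any $k$ in the range, go back to the last inactive index. Use the second inequality in (4.6) at that index, unless it is $0$, and the first inequality afterwards. This gives
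$$M\le(1+x)\max\{1,(M+Q)/2\}.$$
Since $\kappa=8\lambda+4x$, we conclude that
$$M\le\frac{1+x}{1-x}Q\le(1+3x)Q\le1+\tfrac54\kappa+5\lambda+3x\le1+2\kappa.\qquad□$$

**Lemma 4.4** *For all $k$,*
$$\mathcal B_{F_k}(f^{k+1},y^k)-(1-\theta)\mathcal B_{F_k}(f^k,y^k)\le\theta W\,\mathrm{KL}(v^{k+1},v^k)+4\theta^4N.$$

*Proof* We drop the index $k$ and mark the next iterates by $+$. Let $\delta=v^+-v$, $\chi_j=\delta_j^2/v_j$ and $\chi=\sum_j\chi_j$. Lemma 4.3 and (4.5) give $G_j\ge-5\kappa/2$, so $v^+\le2v$. Therefore $\mathrm{KL}(v^+,v)\ge\chi/4$. It suffices to bound the left side by $10\kappa\theta\chi+4\theta^4N$.

*The penalty term.* The $i$th summand of $P_\mu$ has a $1/\mu_i$-Lipschitz gradient as a function of $D_if$, and $f^+-y=\theta\delta$. By (2.2), the Cauchy-Schwarz inequality and $v\le X$,
$$\lambda\mathcal B_{P_\mu}(f^+,y)\le\lambda\theta\sum_i\frac{(S_i|\delta|)^2}{S_iX}\le3\lambda\theta\chi\le\kappa\theta\chi.\tag{4.7}$$
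We discard the nonpositive term $-(1-\theta)\lambda\mathcal B_{P_\mu}(f,y)$.

*One row of $\Phi$.* Put
$$\Delta_i=\theta(A\delta)_i,\qquad\rho=\frac{u_i(f^+)}{u_i(y)}=1+\frac{\Delta_i}{u_i(y)},\qquad\rho_0=\frac{u_i(f)}{u_i(y)}.$$
The row contributes $g_iC_i$, where $C_i=\psi(\rho-1)-(1-\theta)\psi(\rho_0-1)$. We have $\psi(t)\le t^2/(2\min\{1,1+t\})$, and both $u_i(y)$ and $u_i(f^+)$ are at least $b_i$. Hence
$$C_i\le\frac{\Delta_i^2}{2u_i(y)b_i}.\tag{4.8}$$

If $\Delta_i<0$, we claim that also
$$C_i\le-\theta\log\rho\le\theta|\Delta_i|/b_i.\tag{4.9}$$
For $1-\theta<\rho<1$, we have $C_i\le(1-\rho)^2/(2\rho)\le\theta(1-\rho)\le-\theta\log\rho$. For $\rho\le1-\theta$, we have $\rho_0\le\rho/(1-\theta)\le1$. Replacing $\rho_0$ by $\rho/(1-\theta)$ can then only increase $C_i$, and gives
$$C_i\le-\theta\log\rho-\theta-(1-\theta)\log(1-\theta)\le-\theta\log\rho.$$
The second inequality in (4.9) follows from $-\log\rho\le|\Delta_i|/u_i(f^+)$.

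*Summation over the rows.* Let $J_1=\{j:q_j>1-2\kappa\}$, and let $J_2$ be its complement. Split $\Delta_i=\Delta_i'+\Delta_i''$ into the parts coming from $J_1$ and $J_2$.

For $j\in J_2$, (4.5) gives $G_j\ge\kappa$, so $v_j^+\le\max\{\eta,v_j\exp(-1/40)\}$. Thus $\delta_j\le0$, and either $|\delta_j|\ge v_j/80$ or $|\delta_j|\le\eta$. In both cases $|\delta_j|\le80\chi_j+\eta$.

If $|\Delta_i|\le2|\Delta_i'|$, we use (4.8). Otherwise $\Delta_i<0$, since $\Delta_i''\le0$, and $|\Delta_i|\le2|\Delta_i''|$; then we use (4.9). It follows that
$$C_i\le\frac{2(\Delta_i')^2}{u_i(y)b_i}+\frac{2\theta|\Delta_i''|}{b_i}.$$
By the Cauchy-Schwarz inequality and (3.2),
$$(\Delta_i')^2\le(u_i(y)-b_i)\,\theta\sum_{j\in J_1}A_{ij}\chi_j.$$
Consequently,
$$\sum_ig_iC_i\le2\theta\sum_{j\in J_1}(\bar q_j-q_j)\chi_j+2\theta^2\sum_{j\in J_2}\bar q_j(80\chi_j+\eta).$$
By Lemma 4.3, $\bar q_j-q_j\le4\kappa$ on $J_1$. If $J_2$ is nonempty, then $2\kappa\le1$, so $\bar q_j\le2$. Since $320\theta\le8\kappa$ and $n\eta=\theta^2N$, the right side is at most $8\kappa\theta\chi+4\theta^4N$. Together with (4.7), this proves the lemma. □

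**Theorem 4.2** *Consider (1.2) with $A\ge0$, $A^T\mathbf e=\mathbf e$, $c\ge0$ and $\lambda\ge0$. For every $k\ge L/\theta$, Algorithm 2 satisfies*
$$F(f^k)-F^*\le240N\theta L\,(8\lambda+800\theta L).$$
*Consequently, for $0<\varepsilon\le N$ and a suitable $\theta$, it reaches $F(f^k)-F^*\le\varepsilon$ in*
$$O\Big(\Big(\sqrt{\frac N\varepsilon}+\frac{\lambda N}\varepsilon\Big)\log^2\frac{n(1+\lambda)N}\varepsilon\Big)$$
*iterations, with an absolute constant.*

*Proof* Let $\hat f=f^*+\eta\mathbf e$. Then $\mathbf e^T\hat f\le2N$ by (2.1), and $F(\hat f)\le F^*+\theta^2N$. Define
$$U_k:=\mathrm{KL}(\hat f,v^k)+\mathrm{KL}(\hat f,X^k),\qquad E_k:=F_k(f^k)-F(\hat f)+\theta WU_k.$$
Since $\hat f_j/\eta\le\exp L$ and $\eta\mathbf e\le v^k\le X^k$, we have
$$U_k\le4NL+2\,\mathbf e^TX^k.\tag{4.10}$$

Let $\bar F_k$ be the linearization of $F_k$ at $y^k$. Lemma 4.4 gives
$$F_k(f^{k+1})\le(1-\theta)F_k(f^k)+\theta\big[\bar F_k(v^{k+1})+W\,\mathrm{KL}(v^{k+1},v^k)\big]+4\theta^4N.$$
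Apply Proposition 2.1 to (3.3) at the point $(\hat f,\hat f)$, and use $\bar F_k(\hat f)\le F_k(\hat f)\le F(\hat f)$. The bracket is then at most
$$F(\hat f)+W(U_k-U_{k+1})+8\theta WN-4\theta W\mathbf e^TX^{k+1}.$$

Next we account for the change of penalty. The derivative of $P_\mu$ with respect to $\mu_i$ lies in $[-1/2,0]$. Also $\mu^{k+1}\ge(1-4\theta)\mu^k$ and $\mathbf e^T\mu^k=3\theta\,\mathbf e^TX^k$. Hence
$$F_{k+1}\le F_k+6\lambda\theta^2\mathbf e^TX^k\le F_k+\theta^2W\mathbf e^TX^k.$$
Combining these estimates with (4.10), we get
$$E_{k+1}\le(1-\theta)E_k+\theta^2W\big[(4L+8)N+3\,\mathbf e^TX^k-4\,\mathbf e^TX^{k+1}\big]+4\theta^4N.$$
Since $4X^{k+1}\ge3X^k$, $L\ge9$ and $4\theta^2\le W$, it follows that
$$E_{k+1}\le(1-\theta)E_k+5\theta^2WNL.$$

We have $U_0\le2nN$ and $F_0(f^0)-F(\hat f)\le nN$, so $E_0\le nN(1+2\theta W)$. For $k\ge L/\theta$ we have $(1-\theta)^k\le\theta^3/(2n)$, and therefore $E_k\le\theta WN(1+5L)$.

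It remains to remove the penalty. We have $F\le F_k+\frac32\lambda\theta\,\mathbf e^TX^k$. The inequality $\mathrm{KL}(\hat f,X^k/2)\ge0$ gives $U_k\ge\frac12\mathbf e^TX^k-2N$. Since $W\ge3\lambda$,
$$F(f^k)-F^*\le\theta^2N+E_k+2\theta WN\le6\theta WNL.$$
This is the first assertion. For the second, choose $\theta$ so that $t:=\theta L$ is a small absolute multiple of $\min\{\sqrt{\varepsilon/N},\varepsilon/(\lambda N)\}$. Then $L=O(\log(n/t))$ and $L/\theta=L^2/t$. □

## 5 Optimality Results

In this section, $A$ is periodic convolution with a fixed nonnegative point spread function that has exactly $s\ge2$ nonzero entries. An algorithm knows $A$, $g$, $c$ and $f^0$. It may use randomness and any amount of computation, but it learns about $R$ only from denoising calls. Its output may be any image.

The idea is to hide the solution in a chain of images. Each new image in the chain contains isolated spikes, which fit the data, and clusters, which do not. At any single pixel the two have the same distribution, so a separable data term cannot favor the spikes.

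Fix integers $k,\gamma\ge1$, and let
$$K=k+1,\qquad r=\min\{s,K\},\qquad\zeta=\frac r{4000K(K+1)}.$$
Let $m$ be a large integer. On a large enough grid, $A$ has $mK$ rows with disjoint supports. Set $g_i=\gamma$ on these rows and $g_i=0$ elsewhere, so that $N=\gamma mK$. From each of these supports choose a *block* of $r$ pixels. Divide the blocks into $K$ groups $\mathcal G_1,\dots,\mathcal G_K$ of $m$ blocks each.

The domain of $R$ will consist of the images that vanish outside the blocks and, on the block $B$ of row $i$, have the form
$$f_j=\frac{(c+1)(1+\xi_j)-c}{rA_{ij}},\qquad\xi_j\in[0,r].$$
For such images $u_i(f)=(c+1)(1+\bar\xi_B)$, where $\bar\xi_B$ is the mean of $\xi$ over $B$.

On each block, draw two random vectors, with all choices independent.

- The vector $\sigma$ equals $r$ at one uniformly chosen pixel $j_B$, and $0$ elsewhere.
- The vector $\tau$ equals $r$ on the whole block with probability $1/r$, and $0$ otherwise.

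Every entry of $\sigma$ and $\tau$ has mean one. For $l=1,\dots,K+1$, define
$$z^l:=\begin{cases}\sigma&\text{on }\mathcal G_a,\ a<l,\\(\sigma+\tau)/2&\text{on }\mathcal G_l,\\\mathbf e&\text{on }\mathcal G_a,\ a>l.\end{cases}$$
For a probability vector $\pi$ on $\{1,\dots,K+1\}$, write $Z\pi=\sum_a\pi_az^a$. Let
$$\Psi_l(\xi):=\min_{\pi:\ \operatorname{supp}\pi\subset\{1,\dots,l\}}\Big\{\frac1r\|\xi-Z\pi\|_1+\zeta m\sum_aa\pi_a\Big\},$$
$$R_l(f):=\gamma\Big[\frac12\sum_B(\bar\xi_B-1)+\Psi_l(\xi)\Big]+N\log(2c+2).$$
Each $R_l$ is closed and convex, and all have the same compact domain. For $l\le K$, $R_l$ depends only on the draws in $\mathcal G_1,\dots,\mathcal G_l$. We take $R=R_{K+1}$. Then
$$F(f)=\gamma\Big[\sum_B\psi\Big(\frac{\bar\xi_B-1}2\Big)+\Psi_{K+1}(\xi)\Big].\tag{5.1}$$

Let $f^0$ correspond to $\xi=\mathbf e$. Choosing $\pi_1=1$ shows that $0\le F^*\le F(f^0)\le\gamma mr\le N$. The inequality $1+t\le2+2\psi(t)$ gives $\sum_ig_iu_i(f^*)/u_i(f^0)\le2N+2F^*$. Hence $f^0$ is a $5$-start for every draw.

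Below, $o(1)$ denotes a quantity that tends to zero as $m\to\infty$, uniformly over all algorithms.

**Lemma 5.1** *Let $l\le k$. Suppose that a denoising call depends only on the algorithm's own randomness and the draws in $\mathcal G_1,\dots,\mathcal G_{l-1}$. Then, with probability $1-o(1)$, it has the same answer for $R$ and for $R_l$.*

*Proof* Condition on everything that determines the call. If the call is infeasible, it is infeasible for both functions. Otherwise it minimizes $\sum_j\phi_j(\xi_j)+\Psi(\xi)$, with $\Psi=\Psi_{K+1}$ or $\Psi=\Psi_l$. Here the closed proper convex functions $\phi_j$ absorb the affine terms and the constraint $\xi_j\in[0,r]$.

Let $\tilde\phi_j(t)=\min_x\{\phi_j(x)+|x-t|/r\}$. This function is convex, and its right derivative $w_j$ is nondecreasing with $|w_j|\le1/r$. Eliminating $\xi$ leaves the problem of minimizing
$$H(\pi)=\sum_j\tilde\phi_j((Z\pi)_j)+\zeta m\sum_aa\pi_a.$$
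It suffices to show that all minimizers of $H$ are supported in $\{1,\dots,l\}$. In that event the two problems have the same minimizing pairs $(\xi,\pi)$, and $\Psi_l(\xi)=\Psi_{K+1}(\xi)$ at those pairs.

Define
$$M:=\sum_{a\ge l}\Big(\sup_t\Big|\sum_{j\in\mathcal G_a}w_j(t)(\sigma_j-1)\Big|+\sup_t\Big|\sum_{j\in\mathcal G_a}w_j(t)(\tau_j-1)\Big|\Big).$$
Suppose that $\pi$ has mass beyond $l$, and obtain $\pi'$ by moving that mass to $l$. By convexity,
$$H(\pi)-H(\pi')\ge\sum_{l'>l}\pi_{l'}\Big[\zeta m+\sum_jw_j((Z\pi')_j)(z_j^{l'}-z_j^l)\Big].\tag{5.2}$$
We examine the inner sum group by group.

- On $\mathcal G_a$ with $a<l$, the difference $z^{l'}-z^l$ vanishes.
- On $\mathcal G_a$ with $a>l$, we have $Z\pi'=\mathbf e$. The difference is $\sigma-\mathbf e$, $(\sigma+\tau)/2-\mathbf e$ or $0$.
- On $\mathcal G_l$, the difference is $(\sigma-\tau)/2$. Wherever it is nonzero, $\sigma_j+\tau_j=r$, so $(Z\pi')_j$ equals the same number $t=1+\pi_l'(r/2-1)$. This group therefore contributes $\frac12\sum_{j\in\mathcal G_l}w_j(t)(\sigma_j-\tau_j)$.

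Thus the inner sum has modulus at most $M$. The right side of (5.2) is positive whenever $M<\zeta m$.

It remains to estimate $M$. Let $Y_j$ be auxiliary extended real random variables, independent of the draws, with distribution functions $(1+rw_j)/2$. Put $\epsilon_j(t)=1$ if $Y_j\le t$, and $\epsilon_j(t)=-1$ otherwise. Then $w_j(t)=\mathbb E\epsilon_j(t)/r$.

For fixed $Y$, the vector $(\epsilon_j(t))_{j\in\mathcal G_a}$ takes at most $rm+1$ values as $t$ varies. For each value, $r^{-1}\sum_j\epsilon_j(\sigma_j-1)$ is a sum of $m$ independent centered variables of modulus at most $r$, one for each block. The same holds for $\tau$. By Hoeffding's lemma and the sub-Gaussian maximal inequality [7, Chapter 2], the expected largest modulus among $P$ such sums is at most $r\sqrt{2m\log(2P)}$. Averaging over $Y$ gives
$$\mathbb EM\le2Kr\sqrt{2m\log(2rm+2)}=o(m).$$
Markov's inequality completes the proof. □

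**Lemma 5.2** *If $\hat f$ is independent of the draws in $\mathcal G_K$, then with probability $1-o(1)$,*
$$F(\hat f)-F^*\ge\frac{Nr}{2500K^2}.$$

*Proof* If $\hat f\notin\operatorname{dom}R$, its error is infinite. So let it have coordinates $\xi$. By Chebyshev's inequality, the following two events hold with probability $1-o(1)$.

(a) Every group has at least $m/(2r)$ blocks on which $\tau=r\mathbf e$.

(b) $\sum_{B\in\mathcal G_K}(\xi_{j_B}-\bar\xi_B)\le m(r-1)/4$.

Let $\pi$ attain the minimum in $\Psi_{K+1}(\xi)$, and put $z=Z\pi$. The function $t\mapsto\psi((t-1)/2)$ is $\frac12$-Lipschitz on $t\ge0$. Hence (5.1) gives
$$\frac{F(\hat f)}\gamma\ge\sum_B\psi\Big(\frac{\bar z_B-1}2\Big)+\frac1{2r}\|\xi-z\|_1.\tag{5.3}$$

*Case 1: $\pi_{K+1}\le1/2$.* On a block of $\mathcal G_a$ with $\tau=r\mathbf e$, we have $\bar z_B-1=\pi_a(r-1)/2$. We use (a), Jensen's inequality and $\psi(t)\ge t^2/3$ on $[0,1/2]$. The first term of (5.3) is at least
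$$\frac m{2r}\sum_{a=1}^K\psi\Big(\frac{\pi_a(r-1)}4\Big)\ge\frac{mK}{2r}\psi\Big(\frac r{16K}\Big)\ge\frac{mr}{1536K}.$$

*Case 2: $\pi_{K+1}>1/2$.* On each block of $\mathcal G_K$, the vector $z$ is a constant plus $(\pi_{K+1}+\pi_K/2)\sigma$. So $z_{j_B}-\bar z_B\ge(r-1)/2$. The functional $x\mapsto x_{j_B}-\bar x_B$ has coefficients of modulus at most one, and (b) yields $\|\xi-z\|_1\ge m(r-1)/4$. The second term of (5.3) is therefore at least $m/16\ge mr/(16K)$.

Finally, taking $\xi=z^{K+1}$ in (5.1) shows that
$$F^*\le\gamma\zeta m(K+1)=\frac{\gamma mr}{4000K}.$$
The lemma follows from $1/1536-1/4000>1/2500$ and $N=\gamma mK$. □

**Theorem 5.1** *Fix a nonnegative point spread function with exactly $s\ge2$ nonzero entries, a background $c\ge0$ and an integer $k\ge1$. On every sufficiently large periodic grid, there are integer data $g$ and a point $f^0$ with the following property. For every randomized algorithm that makes at most $k$ denoising calls, there is a closed convex $R$ with compact domain in $\mathbb R_+^n$ such that $f^0$ is a $5$-start and the output $\hat f$ satisfies*
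$$F(\hat f)-F^*\ge\frac{N\min\{s,k+1\}}{2500(k+1)^2}$$
*with probability at least $9/10$.*

*Proof* Run the algorithm in a simulation in which the $l$th call is answered using $R_l$. In this run, the $l$th call depends on the draws only through $\mathcal G_1,\dots,\mathcal G_{l-1}$. The output is independent of the draws in $\mathcal G_K$.

By Lemma 5.1 and a union bound, with probability $1-o(1)$ all simulated answers are also the answers for $R$. In that event, the simulated run is the true run. Lemma 5.2 then gives the stated bound with joint probability at least $9/10$, once $m$ is large. By averaging, some fixed draw has the required property. □

**Corollary 5.1** *Fix a point spread function as in Theorem 5.1. Consider all grids, all data, and all regularizers as in Section 2, each supplied with a $5$-start. For $k\ge s$, the smallest value of $(F(\hat f)-F^*)/N$ that an algorithm can guarantee with $k$ denoising calls, with probability at least $1/2$, lies between two positive absolute multiples of $s/k^2$.*

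*Proof* The lower bound is Theorem 5.1. For $k\ge2k_0$, the upper bound is Theorem 4.1. When $\Gamma=5$, we have $k_0=o(s)$ as $s\to\infty$. So only finitely many pairs $(s,k)$ satisfy $s\le k<2k_0$, and for these one may output $f^0$. □

*Remark 5.1* For $2k_0\le k<s$, the bounds are of order $N/k$ and $(N/k)\log(1+s/k)$. Thus, up to a logarithm, worst-case acceleration begins when the number of calls reaches the number of pixels in the blur.

### 5.1 Comparisons to the Existing Methods

The table lists guarantees for (1.1), omitting absolute constants and start-up phases. Here $R_h$ is the variation of $R$ on its compact domain, and $\mathcal B_{\rm Burg}$ is the Bregman distance of $-\sum_j\log f_j$.

| Method | Error after $k$ iterations | Restriction |
|---|---|---|
| FISTA [5] | $\lVert A\rVert^2\max_ig_i\,\lVert f^*-f^0\rVert^2/(c^2k^2)$ | $c>0$ |
| Bregman gradient [4] | $N\,\mathcal B_{\rm Burg}(f^*,f^0)/k$ | infinite if $f^*$ has a zero pixel |
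| Frank-Wolfe [27] | $(N+R_h)^2/k$ | compact domain, integer counts |
| Algorithm 1 | $sN/k^2$ | at most $s$ nonzeros per row |
| Algorithm 2 | $N(1/k^2+\lambda/k)$, up to logarithms | model (1.2), $\theta$ tuned to $k$ |

The first four methods use the regularizer only through denoising calls. So do PIDAL with an exact denoiser and the methods of [6, 16, 17]. Theorem 5.1 applies to all of them. Within this class, solving linear systems with the blur exactly by FFTs cannot improve the worst-case order. The $9\times9$ average and Gaussian blurs tested in [26] both have $s=81$.

The hard regularizer in Theorem 5.1 is not TV. The theorem says nothing about methods that use the matrices $D_i$ explicitly, such as those of [20, 23, 26] and Algorithm 2. Likewise, Theorem 4.1 does not conflict with [1, 12], which treat black-box functions that are smooth relative to a given kernel.

## 6 Concluding Remarks

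We have determined, up to absolute constants, the worst-case error of Poisson deconvolution after $k\ge s$ denoising calls from a good starting point. It is $sN/k^2$ for every blur with $s\ge2$ nonzero entries. For isotropic TV, we have shown that a quadratic penalty with intensity-dependent parameters solves the original model by explicit steps. At a fixed weight $\lambda$ and a fixed error per photon, its iteration count is polylogarithmic in the image size, for every blur with unit column sums.

The results are theoretical. The constants have not been optimized, Theorem 4.1 assumes exact denoising, and we make no claim about practical running times. We do not know whether the term $\lambda N/\varepsilon$ in Theorem 4.2 can be reduced at the same cost per iteration. The logarithmic gap for $k<s$ also remains open.
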